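# Learning unique path context-free grammars with few equivalence queries

Claude

*Autonomous unpublished manuscript*

**Abstract** Context-free languages are hard to learn from membership and equivalence queries. Tajima and Kotani studied partitionable grammars in which each nonterminal is characterized by one context, where the learner is given a finite set containing these contexts. For their algorithm, and for those obtained from later distributional methods, the known bound on the number of equivalence queries is a polynomial in the number $m$ of contexts and letters. In this paper we drop the partition condition, weaken the condition on contexts, and remove most of the equivalence queries. An unambiguous target is learned exactly up to any given length, in randomized polynomial time, from membership queries alone. It is learned on all lengths with $2+\log\log\ell$ equivalence queries, where $\ell$ is the maximum length of a counterexample. If $a\ge1$ rules of the target belong to ambiguous nonterminals, then $O(a\ell\log m)$ equivalence queries suffice. We also show that the order $\log\log\ell$ is optimal and that a nearly linear dependence on $a$ is necessary.

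## 1 Introduction

Regular languages are polynomial time learnable from membership and equivalence queries [2]. If the learner is given a set of words reaching every live state, membership queries alone suffice [1]. For context-free grammars, even both kinds of queries are insufficient under cryptographic assumptions [4]. Positive results therefore restrict the grammars [11][12][19] or give the learner more information [3].

Tajima and Kotani [20] proposed a context-free analogue of the set of words in [1]. A *unique path* of a nonterminal $A$ is a context which accepts exactly the words derived from $A$. A *unique path complete set* (UPCS) contains such a context for each nonterminal, hidden among irrelevant ones. Their main theorem [20, Theorem 4] states that *partitionable* unique path grammars are polynomial time learnable from a UPCS, membership queries and equivalence queries. Their analysis allows $O(|\Sigma|m^4)$ rounds, each with $O(|\Sigma|m^3)$ equivalence queries.

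Later work on distributional learning describes a nonterminal by a bounded number of contexts, combined by intersection [10][22], by Boolean operations [13], or by extended regular expressions [14]. These algorithms form all candidate rules and delete the refuted ones. Used with equivalence queries as in [3], this method already makes partitionability unnecessary if any context-free grammar may be a hypothesis. However, it guarantees only one deletion for each counterexample, so its query bound is the number of candidate rules. Equivalence queries have been eliminated for deterministic representations, such as finite automata [1], tree automata [8] and simple deterministic grammars [21]. We know of no such result for unambiguous grammars, even when the learner has a membership oracle for every nonterminal.

In this paper, we show that the need for equivalence queries is governed by the ambiguity of the target.

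- For an unambiguous target, only the *length* of a counterexample is needed. No equivalence query is used up to a given length, and $2+\log\log\ell$ are used in total. With a UPCS, all hypotheses are context-free grammars.
- For an ambiguous target, the number of equivalence queries is logarithmic in the number of given contexts. It does not otherwise depend on the unambiguous part of the grammar. Here the hypotheses are polynomial time programs.
- Inside the unambiguous part, unique paths can be replaced by linear combinations of arbitrarily many contexts. The degree of the running time does not depend on their number.

Section 4 gives lower bounds. It also shows that hypotheses cannot in general be kept inside the partitionable class, so this clause of [20, Theorem 4] has to be dropped.

We use several known ideas. Counting progress by rank is standard for multiplicity automata [7]. The closest precedent for our elimination of equivalence queries is the reconstruction of noncommutative branching programs from access to all their gates, by Arvind, Mukhopadhyay and Srinivasan [5]. In our setting the gates are recursive, are multiplied with each other, and are not identified to the learner. Lemma 7 is a known identity test [9][16]. For ambiguous grammars we combine Littlestone's Winnow [15], Shapiro's diagnosis of incorrect rules [18], and the covering method of Bar-Yehuda and Even [6].

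## 2 Preliminaries and definitions

We write a context-free grammar (CFG) as $G=(N,\Sigma,P,S)$ and the empty word as $\varepsilon$. The right-hand side of every rule is either one terminal or a string of two or three symbols of $N\cup\Sigma$. This includes Chomsky normal form and the Greibach normal form of [20]. We assume that every nonterminal occurs in the derivation of some word of $L(G)$.

Let $L_G(A)$ be the set of words derived from $A$, and let $\chi_A:\Sigma^+\to\{0,1\}$ be its characteristic function. We put $u\backslash L/v=\{w\mid uwv\in L\}$. A *factor* of a word is a nonempty contiguous subword. The base of $\log$ is 2.

### 2.1 Ambiguous rules

**Definition 1** *A nonterminal $A$ is* unambiguous *if no word has two derivation trees with root $A$. Otherwise it is* ambiguous. *A rule is* ambiguous *if its left-hand side is ambiguous. We denote the number of ambiguous rules by $a$.*

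Every nonterminal in a rule of an unambiguous nonterminal is unambiguous. Hence $a=0$ iff $S$ is unambiguous, that is, iff $G$ is unambiguous.

### 2.2 Unique paths and spanning sets

**Definition 2** ([20]) *A pair $(u,v)$ is a* unique path *of $A$ if $S\overset{*}{\Rightarrow}uAv$ and $L_G(A)=u\backslash L(G)/v$. A finite set $U\subset\Sigma^*$ is a* UPCS *if, for each $A\in N$, it contains a word $uwv$ such that $(u,v)$ is a unique path of $A$. A grammar which has a UPCS is a* unique path CFG.

For a finite set $U\subset\Sigma^*$, let $c_0=(\varepsilon,\varepsilon)$ and
$$C=\{c_0\}\cup\{(u,v)\mid uwv\in U\text{ for some }w\in\Sigma^*\},\qquad m=|C|+|\Sigma|.$$
For $c=(u,v)\in C$ and $w\in\Sigma^+$, let $f_c(w)=1$ if $uwv\in L(G)$, and $f_c(w)=0$ otherwise.

**Definition 3** *The set $U$ is a* spanning set *for $G$ if the following hold.*

1. *For every unambiguous $A$, the function $\chi_A$ is a rational linear combination of the $f_c$, $c\in C$.*
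2. *For every $A$ occurring on either side of an ambiguous rule, $\chi_A=f_c$ for some $c\in C$.*

Every UPCS is a spanning set. The converse fails. For example, take the unambiguous grammar
$$S\to iA_i\mid iA_{i+1},\qquad A_i\to [\,A_i\,]\mid i\qquad(i=1,2,3),$$
where $A_4=A_1$. No $A_i$ has a unique path. However, $\{1,2,3\}$ is a spanning set, because $2\chi_{A_1}=f_{(1,\varepsilon)}-f_{(2,\varepsilon)}+f_{(3,\varepsilon)}$, and similarly for $A_2$ and $A_3$.

### 2.3 Queries

Let $G_t=(N_t,\Sigma,P_t,S)$ be the target grammar and let $L_t=L(G_t)$.

**Membership query.** The learner gives a word and is told whether it is in $L_t$. One such query evaluates $f_c(w)$.

**Equivalence query.** The learner gives a hypothesis. If its language is $L_t$, the answer is "yes" and the learner has succeeded. Otherwise the teacher chooses a word in the symmetric difference and returns it.

A hypothesis is a CFG, or a deterministic program which makes no queries and runs in time polynomial in its own size and the length of its input.

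At any moment, $\ell$ denotes the maximum of 2 and the lengths of the counterexamples received so far. A learner with failure probability $\delta$ runs in *polynomial time* if, at every moment, its running time is bounded by a fixed polynomial in $\ell$, $|\Sigma|$, $\log(1/\delta)$ and the sizes of $U$ and $G_t$.

## 3 The learning algorithm

This section proves our main theorem.

**Theorem 4** *There is a randomized polynomial time learner which, given a spanning set $U$ for $G_t$ and $0<\delta<1$, identifies $L_t$ exactly with probability at least $1-\delta$, within the following bounds.*

1. *If $G_t$ is unambiguous, it asks at most $2+\log\log\ell$ equivalence queries.*
2. *If $G_t$ is ambiguous, it asks $O(a\ell\log m)$ equivalence queries.*

*These bounds hold at every moment, and the learner does not need to know $a$. In addition:*

3. *If $G_t$ is unambiguous and $n\ge1$ is given, membership queries alone yield, with probability at least $1-\delta$, a hypothesis which is correct on all words of length at most $n$. The time is polynomial in $n$, $|\Sigma|$, $\log(1/\delta)$ and the size of $U$.*

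*In 1 and 3, all hypotheses can be CFGs if $U$ is promised to be a UPCS.*

For a length bound $n$, the learner proceeds as follows.

1. Fit a weighted grammar to the functions $f_c$ on a set $W$ of check words.
2. Search for a word on which this grammar violates a linear identity observed on $W$. If one is found, extend $W$ and return to step 1.
3. Ask an equivalence query. If the counterexample is longer than $n$, increase $n$ and start again.
4. Otherwise, learn the ambiguous rules by adjusting weights on the candidate rules.

### 3.1 Candidates of nonterminals and rules

The learner has two modes. In *UPCS mode*, which requires $U$ to be a UPCS, it computes over the field $\mathbb F=\mathbb Q$. In *spanning mode* it computes over $\mathbb F=\mathbb F_p$ for a prime $p>\max(m^m,2n)$. Such a prime, of polynomial bit length, is found by random sampling and primality testing.

Condition 1 of Definition 3 remains true over $\mathbb F_p$. Indeed, choose a maximal subfamily of the $f_c$ which is linearly independent over $\mathbb Q$, and choose words on which it forms a nonsingular square 0-1 matrix. The determinant $\Delta$ satisfies $0<|\Delta|\le m!<p$. By Cramer's rule, $\Delta\chi_A$ is an integer combination of the $f_c$.

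The candidates of nonterminals are the elements of $C$. Let $X=C\cup\Sigma$, and let $\Gamma=\Sigma\cup X^2\cup X^3$ be the set of possible right-hand sides. Then
$$|C|+|\Gamma|=m+m^2+m^3\le2m^3.$$

We regard $f=(f_c)_{c\in C}$ as a function whose values are column vectors. Any function $g:\Sigma^+\to\mathbb F^C$ is extended to the coordinates $\sigma\in\Sigma$ by putting $g_\sigma(w)=1$ if $w=\sigma$, and $0$ otherwise. Define $\Phi_g(w)\in\mathbb F^\Gamma$ by
$$\Phi_g(w)_{x_1\cdots x_j}=\sum_{\substack{w=w_1\cdots w_j\\ w_i\in\Sigma^+}}g_{x_1}(w_1)\cdots g_{x_j}(w_j).$$
This uses the coordinates $g_c$ only at proper factors of $w$. Thus a matrix $M\in\mathbb F^{C\times\Gamma}$ determines a unique function $g$ by
$$g(w)=M\Phi_g(w).$$
We call $M$ a *weighted grammar* and put $L(M)=\{w\in\Sigma^+\mid g_{c_0}(w)\ne0\}$. If $M$ is rational and nonnegative, then $L(M)$ is generated by the CFG with start symbol $c_0$ and the rules $c\to\alpha$ for which $M_{c,\alpha}>0$.

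Write $e_x$ for a unit row vector. Let $V\subseteq\mathbb F^C\subseteq\mathbb F^X$ be a space of row vectors. We define $\Pi(V)\subseteq\mathbb F^\Gamma$ as the span of the vectors $e_\sigma$ and of the tensors $\lambda_1\otimes\cdots\otimes\lambda_j$, where $j\in\{2,3\}$ and $\lambda_i\in V\cup\{e_\sigma\mid\sigma\in\Sigma\}$. Applying such a tensor to $\Phi_g(w)$ gives $\sum_{w=w_1\cdots w_j}\prod_i\lambda_ig(w_i)$. This shows the following.

$(*)$ If $\lambda g(y)=\lambda f(y)$ for all $\lambda\in V$ and all proper factors $y$ of $w$, then $\mu\Phi_g(w)=\mu\Phi_f(w)$ for all $\mu\in\Pi(V)$.

The next objects are used only in the analysis. Whenever $\chi_A=f_c$ for some $c$, fix one such context $c(A)$, with $c(S)=c_0$. For each unambiguous $A$, fix $\lambda_A\in\mathbb F^C$ with $\chi_A=\lambda_Af$, taking $\lambda_A=e_{c(A)}$ when $c(A)$ is defined. Let $V_*$ be the span of these vectors. With $\lambda_\sigma=e_\sigma$, put
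$$\mu_A=\sum_{(A\to x_1\cdots x_j)\in P_t}\lambda_{x_1}\otimes\cdots\otimes\lambda_{x_j}\ \in\Pi(V_*).$$
The value $\mu_A\Phi_f(w)$ counts the choices of a first rule and a factorization in derivation trees of $w$ from $A$. Since $A$ is unambiguous,
$$\chi_A(w)=\lambda_Af(w)=\mu_A\Phi_f(w)\qquad\text{for all }w\in\Sigma^+.\tag{1}$$

### 3.2 Consistency check

**Lemma 5** *Given a finite set $W\subset\Sigma^+$, one can compute with membership queries, in polynomial time, a subspace $V\subseteq\mathbb F^C$ and a weighted grammar $M$ such that*

- *(C1) $V_*\subseteq V$,*
- *(C2) $\lambda M\in\Pi(V)$ for all $\lambda\in V$, and*
- *(C3) $\lambda f(w)=\lambda M\Phi_f(w)$ for all $\lambda\in V$ and $w\in W$.*

*In UPCS mode, $M$ is nonnegative.*

**Proof:** Membership queries give $f(w)$ and $\Phi_f(w)$ for all $w\in W$.

In spanning mode, put $V_0=\mathbb F^C$ and
$$V_{i+1}=\{\lambda\in V_i\mid\text{some }\mu\in\Pi(V_i)\text{ satisfies }\lambda f(w)=\mu\Phi_f(w)\text{ for all }w\in W\}.$$
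Each $V_{i+1}$ is a projection of the solution space of a linear system, and is computed by Gaussian elimination. By (1) and induction, $V_*\subseteq V_i$ for all $i$. The sequence becomes constant after at most $|C|$ steps. Let $V$ be its limit. Choose a basis of $V$ and a witness $\mu\in\Pi(V)$ for each basis vector. Let $M$ be the matrix of any linear map sending these basis vectors to their witnesses.

In UPCS mode, start with $D=C$. For $c\in D$, look for a nonnegative vector $\mu_c$, supported on strings over $D\cup\Sigma$, such that $f_c(w)=\mu_c\Phi_f(w)$ for all $w\in W$. If there is none, delete $c$ from $D$. Repeat until nothing can be deleted. Each test is a linear program with integer coefficients at most $\max_{w\in W}|w|^2$. It is solved in polynomial time, with a solution of polynomial bit length. By (1), no context $c(A)$ with $A$ unambiguous is ever deleted. Let $V$ be the span of $\{e_c\mid c\in D\}$. Let row $c$ of $M$ be the final $\mu_c$ if $c\in D$, and zero otherwise. $\Box$

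### 3.3 Self check and update of the check word set

The learner now tests its own weighted grammar, without asking for a counterexample. Let $V$ and $M$ be as in Lemma 5, and let $g$ be the function of $M$. The linear identities observed on $W$ form the space
$$Z=\{\mu\in\Pi(V)\mid\mu\Phi_f(w)=0\text{ for all }w\in W\}.$$
A word $w$ is a *violation* if $\mu\Phi_g(w)\ne0$ for some $\mu\in Z$. Put $\Psi(w)=(f(w),\Phi_f(w))$.

**Lemma 6**

1. *If there is no violation of length at most $n$, then $\lambda_Ag(w)=\chi_A(w)$ for every unambiguous $A$ and every $w$ with $1\le|w|\le n$.*
2. *Every violation has a factor $y$ such that $\Psi(y)$ is outside the span of $\Psi(W)$.*

**Proof:** 1. By (C1) and (C2), the vector $\mu_A-\lambda_AM$ lies in $\Pi(V)$. By (1) and (C3), it lies in $Z$. We use induction on $|w|$, for all unambiguous $A$ together. We have
$$\lambda_Ag(w)=\lambda_AM\Phi_g(w)=\mu_A\Phi_g(w)=\mu_A\Phi_f(w)=\chi_A(w).$$
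The second equality holds because $w$ is not a violation. The third follows from the induction hypothesis and $(*)$ applied to $V_*$.

2. Suppose that $\Psi(y)$ is in the span of $\Psi(W)$ for every factor $y$ of $w$, including $w$ itself. By linearity, the equation in (C3) holds at every such $y$, and $\mu\Phi_f(w)=0$ for all $\mu\in Z$. Induction on $|y|$, using (C2) and $(*)$, gives
$$\lambda g(y)=\lambda M\Phi_g(y)=\lambda M\Phi_f(y)=\lambda f(y)\qquad(\lambda\in V).$$
Another application of $(*)$ gives $\mu\Phi_g(w)=\mu\Phi_f(w)=0$ for all $\mu\in Z$. Thus $w$ is not a violation. $\Box$

The functions $g_c$ of irrelevant contexts may remain wrong. Part 1 shows that this does no harm, even when $M$ uses them to define the start symbol.

Violations are found by a known identity test [9][16], which we prove in the form needed here.

**Lemma 7** *Let $M$, $\mu\in\mathbb F^\Gamma$, $n$ and $\eta>0$ be given. If some word $w$ with $1\le|w|\le n$ satisfies $\mu\Phi_g(w)\ne0$, then such a word can be found with probability at least $1-\eta$. No query is used, and the time is polynomial in $n$, $\log(1/\eta)$ and the sizes of $M$ and $\mu$.*

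**Proof:** Take commuting variables $z_{i,\sigma}$ for $1\le i\le n$ and $\sigma\in\Sigma$. For $0\le i<j\le n$ and $x\in X$, put
$$G_x^{i,j}=\sum_{\sigma_{i+1},\ldots,\sigma_j\in\Sigma}g_x(\sigma_{i+1}\cdots\sigma_j)\,z_{i+1,\sigma_{i+1}}\cdots z_{j,\sigma_j}.$$
Define $H_\alpha^{i,j}$ for $\alpha\in\Gamma$ in the same way, with $\Phi_g(\cdot)_\alpha$ in place of $g_x$. For a terminal $\sigma$, the polynomial $G_\sigma^{i,j}$ is $z_{j,\sigma}$ if $j=i+1$, and zero otherwise. Moreover,
$$H_{x_1\cdots x_k}^{i,j}=\sum_{i=i_0<\cdots<i_k=j}\ \prod_{s=1}^kG_{x_s}^{i_{s-1},i_s},\qquad G_c^{i,j}=\sum_\alpha M_{c,\alpha}H_\alpha^{i,j}.$$
So all these polynomials can be evaluated at a point with polynomially many field operations. Over $\mathbb Q$, each value is a sum of at most exponentially many terms, each a product of at most $2n$ entries of $M$ and $n$ variables. Using a common denominator for $M$, we see that the bit lengths are polynomial.

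For $j\le n$, the coefficients of $\sum_\alpha\mu_\alpha H_\alpha^{0,j}$ are the values $\mu\Phi_g(w)$ with $|w|=j$, because distinct words give distinct monomials. A nonzero polynomial of degree at most $n$ vanishes with probability at most $1/2$ when its variables are drawn independently and uniformly from $\{1,\ldots,2n\}$ [17]. We can therefore find a $j$ for which this polynomial is nonzero.

We then fix the letters from left to right. To try $\sigma$ at position $i$, set $z_{i,\sigma}=1$, set the other variables of that position to $0$, and test again. There are at most $n+n|\Sigma|$ tests. Repeating each of them $O(\log(2n|\Sigma|/\eta))$ times gives the required probability. $\Box$

The same recurrences evaluate $g$ at any given word in polynomial time. The tests have one-sided error, so a reported word is always a violation. Figure 1 shows the resulting procedure.

```
INPUT: a spanning set U, a length bound n, a confidence parameter δ;
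OUTPUT: a weighted grammar M;
begin
    choose the field;  W := ∅;
    repeat
        compute V and M by Lemma 5, and a basis of Z;
        apply Lemma 7 to each basis vector, with η = δ/(12 m^6);
        if no violation is found then return M;
        take a factor y of the violation with Ψ(y) outside the span of Ψ(W);
        W := W ∪ {y};
    until (forever)
end.
```

Figure 1: The procedure $B_1$

**Lemma 8** *The procedure $B_1$ uses only membership queries and runs in time polynomial in $n$, $|\Sigma|$, $\log(1/\delta)$ and the size of $U$. With probability at least $1-\delta$, its output satisfies*
$$g_{c(A)}(w)=\chi_A(w)\qquad(1\le|w|\le n)\tag{2}$$
*for every unambiguous $A$ for which $c(A)$ is defined.*

**Proof:** The factor $y$ exists by Lemma 6(2) and is found with membership queries. The vectors $\Psi(y)$, $y\in W$, remain linearly independent. Hence $|W|\le2m^3$, and all words of $W$ have length at most $n$. This gives the time bound.

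Lemma 7 is used at most $(2m^3+1)2m^3\le6m^6$ times, so its total failure probability is at most $\delta/2$. We allow another $\delta/2$ for the search for a prime. If nothing fails, there is no violation of length at most $n$ at termination. Then (2) follows from Lemma 6(1). $\Box$

### 3.4 Hypotheses for the ambiguous part

Fix $n$ and an output of $B_1$, with function $g$. Let $R$ consist of all rules $c\to\alpha$ with $c\in C$ and $\alpha\in\Gamma$, together with one *leaf rule* $c\to\star$ for each $c\in C$. Put $\theta=|R|\le2m^4$.

A *parse* of $y$ from $c$ is a tree with root $(c,y)$, of one of the following two forms.

- The root uses $c\to\star$ and has no children. This is allowed if $g_c(y)\ne0$.
- The root uses $c\to x_1\cdots x_j$ and a factorization $y=y_1\cdots y_j$ into nonempty words. If $x_i\in\Sigma$, then $y_i=x_i$. If $x_i\in C$, then the root has a child which is a parse of $y_i$ from $x_i$.

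By induction, a parse of $y$ has at most $2|y|-1$ nodes.

The learner keeps a nonnegative integer weight $q(\rho)$ for each $\rho\in R$. For a set $K$ of rules, $q(K)$ is its total weight. The hypothesis $H_q$ rejects $\varepsilon$, and treats $w\in\Sigma^+$ as follows.

(step 1) Put $q'=q$.

(step 2) While $w$ has a parse from $c_0$ using only rules with $q'(\rho)>0$, choose one such parse $T_i$ deterministically. Let $t_i$ be the minimum of $q'$ over its rules. Subtract $t_i$ from $q'(\rho)$, once for each distinct rule $\rho$ of $T_i$.

(step 3) Let $K=\{\rho\mid q'(\rho)=0\}$. Accept $w$ iff $q(K)\ge\theta$.

Each parse is found by dynamic programming over the factors of $w$. Each iteration makes a new value $q'(\rho)$ zero, so there are at most $\theta$ iterations. Thus $H_q$ runs in polynomial time. At the end, every parse of $w$ from $c_0$ uses a rule of $K$.

### 3.5 Equivalence check and update of the weights

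Initially all weights are 1. On a counterexample $w$ with $|w|\le n$, the learner runs $H_q$ on $w$ and changes the weights as follows.

- If $w\in L_t$, it doubles the weight of every rule in $K$.
- If $w\notin L_t$, it finds a *faulty node* in each $T_i$, and sets the weight of the rule used there to 0.

A node $(c,y)$ is faulty if $f_c(y)=0$ and every child $(c',y')$ has $f_{c'}(y')=1$. Since $f_{c_0}(w)=0$, membership queries find a faulty node by descending from the root through nodes with value 0. The whole learner is shown in Figure 2.

```
INPUT: a spanning set U, a confidence parameter δ;
OUTPUT: the first hypothesis which is answered with "yes";
begin
    n := 2;
    for phase i = 0, 1, 2, ... do
        M := B1(U, n, δ/2^(i+1));
        ask an equivalence query for L(M) and receive w;
        q(ρ) := 1 for all ρ in R;
        while |w| ≤ n do
            ask an equivalence query for H_q and receive w;
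            if |w| ≤ n then update q with w;
        done
        n := |w|^2;
    done
end.
```

Figure 2: The learning algorithm $B_2$

### 3.6 Correctness and complexity

**Lemma 9** *Suppose that $a\ge1$ and that (2) holds in a phase with length bound $n$. Put $\ell'=\min(n,\ell)$ and $J=\min(4a,\theta)\lceil\log\theta\rceil$. In this phase, at most $J$ updates are made with positive counterexamples, and at most $2\ell'(J+1)$ with negative ones.*

**Proof:** Let $R_*\subseteq R$ consist of the ambiguous rules of $G_t$, with every nonterminal $A$ replaced by $c(A)$, and of the leaf rules $c(B)\to\star$ for the unambiguous $B$ occurring in them. These contexts exist by Definition 3, and $|R_*|\le\min(4a,\theta)$.

Every $w\in L_t$ with $|w|\le n$ has a parse from $c_0$ using only $R_*$. To obtain it, cut a derivation tree at the first unambiguous nonterminal on each branch. The leaf rules are allowed at these nodes by (2).

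No faulty node uses a rule of $R_*$. For a leaf rule this follows from (2). For the image of a rule of $A$, if all children have value 1, then the word at the node belongs to $L_{G_t}(A)$, so the node also has value 1. Hence the weights in $R_*$ never decrease.

Consider a positive counterexample. Then $q(K)<\theta$, and $K$ meets $R_*$. So some rule of $R_*$ of weight less than $\theta$ is doubled. This happens at most $\lceil\log\theta\rceil$ times to each rule. Thus there are at most $J$ positive updates, and each increases the total weight by less than $\theta$.

Consider a negative counterexample. Then $q(K)\ge\theta$. The weight of each rule of $K$ was used up in step 2, and each $T_i$ has fewer than $2\ell'$ nodes. Therefore
$$\theta\le q(K)=\sum_{\rho\in K}\ \sum_{i:\,T_i\text{ uses }\rho}t_i\le2\ell'\sum_it_i.$$
Let $F$ be the set of rules whose weights are now set to zero. Every $T_i$ uses a rule of $F$, and $q'$ never became negative. Hence, before the update,
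$$q(F)\ge\sum_{\rho\in F}\ \sum_{i:\,T_i\text{ uses }\rho}t_i\ge\sum_it_i\ge\frac{\theta}{2\ell'}.$$
The total weight starts at $\theta$, gains at most $J\theta$, and stays nonnegative. This gives the second bound. $\Box$

**Proof of Theorem 4:** Part 3 is Lemma 8 with $A=S$. In UPCS mode $M$ is nonnegative, so $L(M)$ is given by a CFG.

For parts 1 and 2, we run $B_2$. With probability at least $1-\delta$, (2) holds in every phase. Assume this, and let $n_i$ be the length bound of phase $i$. Then $n_{i+1}>n_i^2$, so $n_i\ge2^{2^i}$. Phase $i\ge1$ is entered only after a counterexample longer than $n_{i-1}$. Hence there are at most $2+\log\log\ell$ phases, and always $n_i\le\ell^2$.

If $a=0$, then $L(M)$ is correct up to length $n_i$. So the while loop is never entered, and each phase asks one equivalence query. This proves part 1.

If $a\ge1$, phase $i$ asks $O(a\min(n_i,\ell)\log m)$ equivalence queries by Lemma 9. Every phase before the current one has $n_i<\ell$, and the $n_i$ at least double. Thus $\sum_i\min(n_i,\ell)\le3\ell$, which gives the bound of part 2.

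We must also exclude an infinite sequence of ever longer counterexamples. For this, the calls of $B_1$ share their data in the following way. A call starts with the final set $W$ of the previous call. When a phase ends with a counterexample $w$, we add all factors of $w$ to $W$. Lemmas 5–8 allow any initial $W$, since each iteration still increases the rank of $\Psi(W)$, and $W$ remains of polynomial size. We keep the same field and the same $M$ as long as the span of $\Psi(W)$ does not change, which is possible because (C3) depends only on this span. In spanning mode we keep the first prime $p$ throughout. When $2n\ge p$, Lemma 7 draws its values from $2n$ elements of an extension field of $\mathbb F_p$ of size at most $4n^2$, found by exhaustive search. Consequently $M$ changes at most $2m^3$ times in the whole run.

If $a=0$, every counterexample $w$ to $L(M)$ increases the rank. Otherwise the induction in Lemma 6(2), with $e_{c_0}\in V$, would give $g_{c_0}(w)=f_{c_0}(w)$. So there are at most $2m^3+1$ phases.

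For $a\ge1$, we add one safeguard. If phase $2m^3+1$ is reached, then $\ell\ge2^{2^{2m^3}}\ge\theta$. The learner then switches to the ordinary deletion method. It proposes the CFG with all rules $c\to\alpha$, and deletes the rule at a faulty node of each counterexample. This method needs a UPCS, so in general we use the following version, which also has leaf rules. The hypothesis accepts the words having a parse from $c_0$ by undeleted rules of $R$. On a counterexample $w$, the learner adds all factors of $w$ to $W$. If the rank of $\Psi(W)$ increases, it recomputes $M$ by Lemma 5 and restores all rules. Otherwise the induction in Lemma 6(2) gives (2) on all factors of $w$. Then, as in the proof of Lemma 9, $w$ is negative and the rule at a faulty node is outside $R_*$. The learner deletes this rule. This final stage ends with "yes" after at most $(2m^3+1)(\theta+1)$ queries. That number is less than $2^{2^{2m^3}}\le\ell$, so the bound of part 2 is preserved.

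Finally, all weights are less than $2\theta$ and $J\le\theta\lceil\log\theta\rceil$. So the running time is polynomial in $\ell$, $|\Sigma|$, $\log(1/\delta)$ and the size of $U$. A clock enforces the same bound on the runs where a random test fails. $\Box$

The proof uses only that $f_{c_0}=\chi_S$ and that each $f_c$ can be evaluated with membership queries. We may therefore replace the $f_c$ by the products $f_{c_1}\cdots f_{c_k}$. This gives the following result for the finite context property of [10][22], in its strong form.

**Corollary 10** *Fix $k$. Suppose that every $L_{G_t}(A)$ is an intersection of at most $k$ quotients $u\backslash L_t/v$ with $(u,v)\in C$. Then all conclusions of Theorem 4 for a UPCS hold, with the bound $O(ka\ell\log m)$ in part 2.* $\Box$

## 4 Lower bounds

In this section the learner is given a UPCS, may be randomized, and must succeed with probability at least $2/3$. In Theorems 11 and 12 its hypotheses are arbitrary.

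### 4.1 Unambiguous targets

**Theorem 11** *For every polynomial time learner and all large $h$, there are an unambiguous unique path CFG of size $O(h)$ and a teacher such that, with probability at least $1/2$, the first $\Omega(\log h)$ equivalence queries receive counterexamples of length at most $2^h$.*

Thus the order $\log\log\ell$ in Theorem 4 cannot be improved.

**Proof:** Choose $z\in\{0,1\}^h$ uniformly. For $1\le t\le h$, take the following rules, omitting those which mention the index $h+1$:
$$S\to\#E_1\mid @D_1,\qquad A_1\to0,\qquad A_{t+1}\to0A_tA_t,$$
$$D_t\to0A_t\mid1D_{t+1},\qquad E_t\to\#\mid1E_{t+1},\qquad E_t\to0A_t\ \text{ if }z_t=1.$$
The first letter determines the rule, so the grammar is unambiguous. With empty right contexts, the words $\varepsilon$, $@1^{t-1}$, $@1^{t-1}0$ and $\#1^{t-1}$ form a UPCS independent of $z$. The bit $z_t$ affects only the word $w_t=\#1^{t-1}0^{2^t}$, whose length is $t+2^t$.

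The running time is at most $(h\ell)^\gamma$ for some integer constant $\gamma\ge1$. The teacher returns the lexicographically first shortest counterexample. Put $b=\lceil\log h\rceil$ and $t_j=(3\gamma)^jb$. Let $I$ be the largest $j$ with $2t_j\le h$. Then $I=\Theta(\log h)$.

Let $1\le j\le I$, and suppose that the first $j-1$ counterexamples have length at most $2^{2t_{j-1}}$. Before the $j$-th equivalence query, all queried words have length at most $(h2^{2t_{j-1}})^\gamma\le2^{t_j}$. So this part of the run depends only on the learner's random choices and on the bits $z_t$ with $t<t_j$. The $j$-th hypothesis is therefore correct on all $w_t$ with $t_j\le t<t_j+b$ with probability at most $2^{-b}\le1/h$. If it is wrong on one of them, the counterexample has length at most $2^{2t_j}\le2^h$.

Hence, with probability at least $2/3-I/h\ge1/2$, the run succeeds and begins with $I$ such counterexamples. Some fixed $z$ attains this probability. $\Box$

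### 4.2 Ambiguous targets

Let $h\ge1$, $r\ge2$ and $z=(z_1,\ldots,z_h)$ with $z_i\in\{0,1\}^r$. We define a right linear grammar $G_z$ over $\{0,1,\#,@,\sigma_1,\ldots,\sigma_h\}$. It has the rules $S\to\sigma_iY_i$ and, for each $i$, a separate *group* of nonterminals with the following rules.

- For $1\le j\le r$ and $b\in\{0,1\}$, a deterministic chain of $r$ nonterminals, beginning with $B_{i,j,b}$, generates the words of $\{0,1\}^r$ whose $j$-th bit is $b$.
- List all nonterminals of these chains as $F_{i,1},\ldots,F_{i,2r^2}$. Add $Y_i\to@D_{i,1}$, $D_{i,t}\to0F_{i,t}$ and, for $t<2r^2$, $D_{i,t}\to1D_{i,t+1}$.
- For each $j$, add $Y_i\to\#B_{i,j,b}$, where $b$ differs from the $j$-th bit of $z_i$.

The words $\varepsilon$, $\sigma_i$, $\sigma_i@1^{t-1}$ and $\sigma_i@1^{t-1}0$ form a UPCS independent of $z$. Exactly $S$ and the $Y_i$ are ambiguous, so $a=h(r+2)$. There is a language $L_\infty$, independent of $z$ and containing every $\sigma_i\#\{0,1\}^r$, such that
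$$L(G_z)=L_\infty-\{\sigma_i\#z_i\mid1\le i\le h\}.$$

**Theorem 12** *For every polynomial time learner there are unique path CFGs with arbitrarily large $a$ and $\log m=O(\log a)$, and a teacher, such that with probability at least $1/2$ the first $\Omega(a/\log^2a)$ equivalence queries receive counterexamples of length $O(\log^2a)$.*

On these instances, part 2 of Theorem 4 is optimal up to a polylogarithmic factor.

**Proof:** Put $r=\lceil\log^2h\rceil$ and choose $z$ uniformly. For $j\le h$, the teacher answers the $j$-th equivalence query with the first counterexample in $\sigma_j\#\{0,1\}^r$, if there is one. While $\ell\le r+2$, the learner asks at most $Q=h^{O(1)}$ membership queries.

Compare this with a modified game, which is cut off after $Q$ membership queries or $h$ equivalence queries. In it, a membership query for a word in $\sigma_i\#\{0,1\}^r$ is answered "yes" whenever it precedes the $i$-th equivalence query. The game also stops if the $j$-th hypothesis is correct on $\sigma_j\#\{0,1\}^r$.

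In the modified game, the run up to the choice of the $j$-th hypothesis is independent of $z_j,\ldots,z_h$. So each modified answer is false with probability $2^{-r}$, and each hypothesis stops the game with probability at most $2^{-r}$. If none of these events occurs, the two games agree. Hence the learner succeeds within $h$ equivalence queries, or receives a different kind of counterexample among the first $h$, with probability at most $(Q+h)2^{-r}=o(1)$. Since $h=\Theta(a/\log^2a)$, averaging over $z$ proves the theorem. $\Box$

### 4.3 Hypotheses in a partitionable class

Let $\sim$ be an equivalence relation on the rules in Greibach normal form over a fixed infinite supply of nonterminals. The partitionable class $\mathcal G(\sim)$ of [20] consists of the grammars having at most one rule from each equivalence class.

**Proposition 13** *There is a polynomial time decidable relation $\sim$ such that the unique path CFGs in $\mathcal G(\sim)$ cannot be learned from a UPCS with polynomially many queries, if all hypotheses must belong to $\mathcal G(\sim)$.*

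**Proof:** Take the grammars $G_z$ with $h=2$, using different nonterminals for different $r$. Call a rule *listed* if it occurs in one of them. Let each pair $Y_i\to\#B_{i,j,0}$, $Y_i\to\#B_{i,j,1}$ be a class. Let every other listed rule be a class by itself, and let all unlisted rules form one class. Then $G_z\in\mathcal G(\sim)$.

We claim that, for each $r$, every $H\in\mathcal G(\sim)$ misses a word $\sigma_i\#x$ with $x\in\{0,1\}^r$. Suppose not. The start symbol of $H$ has rules beginning with $\sigma_1$ and with $\sigma_2$. Since $H$ has at most one unlisted rule, its start symbol is the symbol $S$ for some parameter $r'$. Choose $i\in\{1,2\}$ so that the unlisted rule, if any, neither has the form $S\to\sigma_i\beta$ nor has its left-hand side in group $i$. All words beginning with $\sigma_i$ are then derived by listed rules, so $r'=r$. Choose $x$ whose $j$-th bit differs from $b$ whenever $H$ contains $Y_i\to\#B_{i,j,b}$. Then $H$ misses $\sigma_i\#x$, a contradiction.

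Now answer membership queries according to $L_\infty$, and answer each equivalence query with a word given by the claim. These answers do not depend on $z$. For uniform $z$, each is invalid with probability at most $2^{-r}$. Against a teacher who gives these answers whenever they are valid, $Q$ queries succeed with probability at most $Q2^{-r}$. The grammar, the UPCS and these counterexamples have size polynomial in $r$. $\Box$

The discrepancy with [20, Theorem 4] arises in step 3 of its consistency check. That step can delete a correct rule when a nonterminal has two rules beginning with the same terminal.

## 5 Learning from random examples

Let $G_t$ be a unique path CFG, and let examples be drawn from a distribution on $\Sigma^+$. As in [20, Section 4], the learner knows $|N_t|$ and a number $p_0>0$ with the following property. For each nonterminal $A$, with probability at least $p_0$ an example has the form $uwv$ for a unique path $(u,v)$ of $A$.

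**Theorem 14** *Let $0<\xi,\delta<1$ and*
$$s=\left\lceil\max\left(\frac1{p_0}\ln\frac{3|N_t|}{\delta},\ \frac1\xi\ln\frac3\delta\right)\right\rceil.$$
*If $G_t$ is unambiguous, then $s$ examples and membership queries yield, with probability at least $1-\delta$, a CFG with error at most $\xi$ which is correct on every word no longer than the longest example.*

*If $G_t$ is ambiguous, a hypothesis with error at most $\xi$ is obtained with the same probability from $s+O((E/\xi)\log(E/\delta))$ examples and membership queries. Here $E=O(a\ell\log m)$, the number $\ell$ bounds the lengths of the examples, and $m$ is determined by the first $s$ of them.*

*In both cases the time is polynomial in $|\Sigma|$ and the total length of the examples.*

**Proof:** Let $U$ consist of the first $s$ examples. As in [20], it fails to be a UPCS with probability at most $|N_t|(1-p_0)^s\le\delta/3$.

Suppose that $G_t$ is unambiguous. Let $n_*$ be the least integer with $\Pr[|w|>n_*]\le\xi$. Then $\Pr[|w|\ge n_*]>\xi$. So the length $n$ of the longest example is less than $n_*$ with probability at most $(1-\xi)^s\le\delta/3$. Apply Theorem 4(3) with $n$ and $\delta/3$.

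Otherwise, run the learner of Theorem 4 with $\delta/3$ and simulate equivalence queries as in [2]. Test the $j$-th hypothesis on $\lceil\xi^{-1}\ln(6j^2/\delta)\rceil$ new examples, and output it if it makes no error. A hypothesis with error greater than $\xi$ is output with probability at most $\sum_j\delta/(6j^2)<\delta/3$. By Theorem 4(2), there are at most $E$ tests. $\Box$

## 6 Conclusions

We have shown that every CFG with a given spanning set, and in particular every unique path CFG with a UPCS, is learnable in randomized polynomial time from membership queries and

- no equivalence query, for an unambiguous target and a given length bound,
- at most $2+\log\log\ell$ equivalence queries, for an unambiguous target,
- $O(a\ell\log m)$ equivalence queries, for a target with $a\ge1$ ambiguous rules.

The second bound has optimal order. For the third, we do not know whether the factor $\ell$ is necessary, or whether the same bound can be attained with CFGs as hypotheses.
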